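# Verifying Causal Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal history of an event, as defined by Datta, Garg, Kaynar and Sharma, is the set of all minimal subgraphs of a causal network that suffice to produce the event. They placed the problem of verifying an explicitly listed history in $\Pi_2^{\mathrm P}$. We prove that it is $\Pi_2^{\mathrm P}$-complete, already for binary models and a disjunction of two primitive events. We then classify the problem for every fixed bound on the range sizes and every pair of finite sets of Boolean gates used to build the equations and the outcome from threshold tests and constants. Each case is in P, coNP-complete or $\Pi_2^{\mathrm P}$-complete. A second trichotomy covers every fixed non-tautological outcome with fixed actual values. Both classifications also determine, unless the polynomial hierarchy collapses, when a history can be computed in output-polynomial time, with or without an NP oracle.

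## 1 Introduction

Suppose an investigator lists the ways in which a system failure was brought about. A reader will want to know whether each item is right and whether any item is missing. Lewis called the full structure of causes behind an event its causal history [Lewis, 1986]. Datta *et al.* [2016] formalized this notion in the structural equations model. In their account, a *causal slice* is a minimal subgraph of the causal network that suffices for the outcome, and the *causal history* is the set of all slices.

**The problem.** How hard is it to decide whether a given list of subgraphs is the causal history? Theorem 12 of Datta *et al.* states that recognizing one slice is $\mathrm D_1^{\mathrm P}$-complete. Their Theorem 13 places recognition of the history in $\Pi_2^{\mathrm P}$, with no lower bound. We determine the exact complexity and the features of a model that are responsible for it.

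**Contributions.** We prove that the history problem is $\Pi_2^{\mathrm P}$-complete (Theorem 15). Hardness needs only three-valued variables and a primitive outcome, or binary variables and the outcome $X\vee Z$.

Our main result (Theorem 16) is the classification in Table 1. Here $r$ is a fixed bound on the number of values of a variable. Equations and outcomes are built from threshold tests and constants, using fixed finite sets of gates $\mathcal B$ and $\mathcal C$ respectively. Every finite set of gates has one of the types shown (Definition 6).

| Equations | $\mathcal C$ joint | $\mathcal C$ disjunctive | $\mathcal C$ monotone | $\mathcal C$ complete |
|---|---|---|---|---|
| $\mathcal B$ simple | P | P | coNP | $\Pi_2^{\mathrm P}$ |
| $\mathcal B$ monotone | coNP | coNP | coNP | $\Pi_2^{\mathrm P}$ |
| $\mathcal B$ complete, $r=2$ | coNP | $\Pi_2^{\mathrm P}$ | $\Pi_2^{\mathrm P}$ | $\Pi_2^{\mathrm P}$ |
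| $\mathcal B$ complete, $r\ge3$ | $\Pi_2^{\mathrm P}$ | $\Pi_2^{\mathrm P}$ | $\Pi_2^{\mathrm P}$ | $\Pi_2^{\mathrm P}$ |

*Table 1: Verifying a causal history. Entries other than P are completeness results.*

We also classify the problem for every fixed non-tautological outcome with fixed actual values (Theorem 17). In binary models with arbitrary equations, it is coNP-complete if the outcome has exactly one minimal sufficient set of variables, and $\Pi_2^{\mathrm P}$-complete otherwise. Theorem 18 gives the corresponding results on computing the history. Theorem 19 is a dichotomy for binary models of bounded in-degree and classes of monotone DNF outcomes that have bounded term size and are closed under renaming and substitution of constants.

**Closely related work.** Amadori *et al.* [2026] show that checking a list of all maximal reasons for a decision of a tree ensemble is coNP-complete. Their test applies to a single equation with binary inputs. We lift it to binary networks and find exactly the fixed outcomes for which the coNP bound survives. Our reductions start from a classical encoding of truth assignments [Lawler *et al.*, 1980]. Section 4 gives a fuller comparison.

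## 2 Sources of difficulty

Three small examples show the mechanisms behind the classification. Variables without a stated equation are constant inputs.

**Example 1 (Local choices).** Let $X\leftarrow A\wedge B$, $A\leftarrow Y\vee Z$ and $B\leftarrow Y\vee Z$, with $Y=Z=1$. The outcome $X=1$ has four slices, because $A$ and $B$ each choose one input independently. The history displays every choice at every variable it reaches, so its completeness can be tested one equation at a time.

**Example 2 (A third value).** Let $Y$ have range $\{0,1,2\}$ and actual value 2, let $P=1$, and let $X\leftarrow[Y=2]\vee(P\wedge g(Y))$. The edge $Y\rightsquigarrow X$ is a slice of $X=1$. The edge $P\rightsquigarrow X$ is a second slice exactly when $g(0)=g(1)=1$. With $m$ variables like $Y$, the answer would depend on $2^m$ values of $g$. If those variables were binary, each would have only one non-actual value, and one evaluation would suffice.

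**Example 3 (A competing explanation).** Let all variables be binary, with $Z=P=1$, $Y\leftarrow Z$ and $X\leftarrow P\wedge g(Y)$, where $g(1)=1$. The vertex $Z$ alone is a slice of the outcome $X\vee Z$. No slice contains $Y$, since it would also contain $Z$ and would not be minimal. Still, whether $P\rightsquigarrow X$ is a slice depends on all values of $Y$.

**Summary.** A third value or a competing explanation can make completeness depend on a universal quantifier that the listed slices do not help to evaluate. We show below that either mechanism gives $\Pi_2^{\mathrm P}$-hardness, and that the problem lies in coNP when both are absent.

## 3 Classification

### 3.1 Model

A model $M$ has a finite set $\mathcal V$ of endogenous variables. Each $X\in\mathcal V$ has an explicitly listed range $\{0,\dots,k_X\}$ with $k_X\ge1$, a set $\mathrm{Pa}(X)$ of endogenous parents, and an equation $X\leftarrow F_X$ given by a circuit. We substitute the context into the equations, so exogenous variables become constants. The causal network $G(M)$ has an edge $Y\rightsquigarrow X$ for each $Y\in\mathrm{Pa}(X)$ and is acyclic. The equations therefore determine an *actual value* for every variable.

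An outcome $\varphi$ is a Boolean combination of primitive events $X=x$. If it is false at the actual values, its history is empty. This is easy to check, so we assume that it is true.

**Definition 4 (Forcing, reason).** Let $\gamma$ be a condition that holds at the actual values. A set $S$ of variables *forces* $\gamma$ if $\gamma$ holds under every assignment that is actual on $S$. The other variables range freely, regardless of their equations. A *reason* for $\gamma$ is a minimal forcing set.

For a variable $X$ with actual value $x$, forcing $X$ means forcing the condition $F_X=x$ on $\mathrm{Pa}(X)$. We write $\mathrm{Rs}(X)$ for the set of its reasons. A variable $X\in S$ is *critical* in $S$ if $S$ forces $\varphi$ and $S\setminus\{X\}$ does not.

For a subgraph $G$ of $G(M)$, let $V(G)$ be its vertex set and $\mathrm{In}_G(X)$ the set of in-neighbours of $X$. A *sink* of $G$ is a vertex with no outgoing edge in $G$. The following restates Definitions 5 and 6 of Datta *et al.*

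**Definition 5 (Causal slice, causal history).** A subgraph $G$ is *supporting* if $V(G)$ forces $\varphi$ and $\mathrm{In}_G(X)$ forces $X$ for every $X\in V(G)$. A *slice* is a minimal supporting subgraph. The *history* is the set of all slices.

The problem SLICE asks whether a given subgraph is a slice. The problem HISTORY asks whether an explicitly listed set $H$ of subgraphs is the history.

We next restrict the language of equations and outcomes. A *test* is a condition $[Y\ge k]$ with $1\le k\le k_Y$. For binary $Y$ we write just $Y$. A *basis* $\mathcal B$ is a finite set of Boolean functions. A *$\mathcal B$-circuit* has gates from $\mathcal B$, and its inputs are tests or constants. A *$\mathcal B$-equation* for $X$ is a list $f_1,\dots,f_{k_X}$ of $\mathcal B$-circuits. Its value is the largest $k$ with $f_k=1$, or 0 if there is none.

**Definition 6 (Types of bases).** A basis is

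- *simple* if its members are all conjunctions of arguments, all disjunctions of arguments, or all affine over $\mathbb F_2$, with constants allowed in each case;
- *monotone* if it is not simple and all its members are monotone;
- *complete* otherwise.

A simple basis is *joint* if its members are all conjunctions or all affine. Otherwise it is *disjunctive*.

Post's classification [Post, 1941] implies that, with constants available, a monotone basis expresses $\wedge$ and $\vee$, and a complete basis expresses $\wedge$, $\vee$ and $\neg$. A disjunctive basis expresses $\vee$.

We write HISTORY$(r,\mathcal B,\mathcal C)$ and SLICE$(r,\mathcal B,\mathcal C)$ for the restrictions to ranges of size at most $r$, $\mathcal B$-equations, and outcomes given by $\mathcal C$-circuits.

A *fixed outcome* $(\varphi,a)$ is a non-tautological formula over a set $O$ of variables with specified ranges, together with a satisfying assignment $a$. Its instances are the models that contain $O$ and give it the actual values $a$.

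### 3.2 The structure of causal slices

Minimality of a subgraph can be checked at its individual vertices.

**Lemma 7 (Local characterization).** A subgraph $G$ is a slice if and only if

1. $\mathrm{In}_G(X)\in\mathrm{Rs}(X)$ for every $X\in V(G)$;
2. $V(G)$ forces $\varphi$;
3. every sink of $G$ is critical in $V(G)$.

*Proof.* A slice satisfies (2) by definition. If it violated (1), we could delete an edge. If it violated (3), we could delete a sink with its incoming edges.

Conversely, suppose (1)–(3) hold, so that $G$ is supporting. Let $G'$ be a supporting subgraph of $G$. By (1), each vertex of $G'$ retains all its incoming edges. If $G'\ne G$, then $G'$ omits a vertex, and hence all descendants of that vertex in $G$. So it omits a sink $X$. Then $V(G)\setminus\{X\}$ forces $\varphi$, contradicting (3). □

A *menu* $K$ on $A\subseteq\mathcal V$ assigns to each $X\in A$ a nonempty family $K(X)$ of subsets of $\mathrm{Pa}(X)\cap A$. For example, $\mathrm{Rs}$ is a menu on $\mathcal V$. For $W\subseteq A$, let $\mathrm{Gen}(W,K)$ be the set of subgraphs $G$ such that $W\subseteq V(G)\subseteq A$, every sink lies in $W$, and $\mathrm{In}_G(X)\in K(X)$ for all $X\in V(G)$.

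A listing algorithm has *polynomial delay* if the time before each output, and after the last, is polynomial in the input size. It runs in *incremental polynomial time* if this time is polynomial in the input size and the number of earlier outputs. It is *output-polynomial* if its total time is polynomial in the input size and the total number of outputs. We impose no space bound.

**Lemma 8 (Generation).**

1. $\mathrm{Gen}(W,K)$ is nonempty and, given $K$, can be listed with polynomial delay.
2. Given a member containing $X$ and a set $T\in K(X)$, one can construct in polynomial time a member $G$ with $\mathrm{In}_G(X)=T$.
3. If $W$ is the only reason for $\varphi$, then the history is $\mathrm{Gen}(W,\mathrm{Rs})$.

*Proof.* Mark $W$ and visit the variables in reverse topological order. Skip each unmarked variable. At a marked variable $X$, branch over $T\in K(X)$, add the edges from $T$ to $X$, and mark $T$.

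A vertex belongs to a member of $\mathrm{Gen}(W,K)$ exactly when it lies in $W$ or has an outgoing edge in that member. So the complete branches correspond bijectively to the members. Every partial branch can be completed, which proves (1). For (2), follow the branch of the given member until $X$, choose $T$, and continue arbitrarily.

In (3), a set forces $\varphi$ exactly when it contains $W$, and its critical elements are then those of $W$. Apply Lemma 7. □

### 3.3 Upper bounds

We begin with the bases for which forcing is easy.

**Lemma 9 (Easy conditions).** Fix $r$ and a basis.

1. If the basis is simple, all reasons for an equation or outcome can be listed in polynomial time.
2. An outcome over a joint basis has exactly one reason. An outcome over a disjunctive basis either has the single reason $\emptyset$ or has only singleton reasons.
3. If the basis is simple or monotone, forcing is decidable in polynomial time.

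*Proof.* One pass through a circuit $f$ over a simple basis rewrites it as a constant, a conjunction of tests, a disjunction of tests, or a possibly negated parity of distinct tests. The reasons for $f$ taking its actual value are as follows.

- A constant has the single reason $\emptyset$.
- A true conjunction, a false disjunction or a parity has one reason, the set of all variables tested. For parities, note that a nonempty parity of distinct tests on one variable is nonconstant.
- A false conjunction has the singleton reasons given by the variables with a false test. A true disjunction has those given by the variables with a true test.

This proves (2), and (1) for outcomes. The condition $F_X=x$ is a conjunction of at most $r-1$ conditions: $f_k=0$ for each $k>x$, and $f_x=1$ if $x\ge1$. A set forces a conjunction exactly when it forces every conjunct. The reasons for $X$ are therefore the minimal unions of one reason per conjunct. There are polynomially many such unions, which proves (1).

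For simple bases, (3) follows from (1). For a monotone circuit $f$, a set forces $f=1$ exactly when $f=1$ with all free variables at 0. It forces $f=0$ exactly when $f=0$ with all free variables at their maxima. □

When $\varphi$ has several reasons, tracing one of them backwards can bring in another and destroy minimality. The next lemma controls this interaction. Call a family $\mathcal D$ of subsets of $\mathcal V$ a *guide* if, for each slice $G$, some $D\in\mathcal D$ is disjoint from $V(G)$ and makes every sink of $G$ critical in $\mathcal V\setminus D$.

**Lemma 10 (Guided listing).** Suppose that in polynomial time one can list each $\mathrm{Rs}(X)$, test forcing of $\varphi$, and compute a guide. Then the history can be listed with polynomial delay, and HISTORY is in P.

*Proof.* Fix $D\in\mathcal D$. Build a set $A_D$ in topological order, admitting $X$ when $X\notin D$ and some reason for $X$ is contained in $A_D$. Discard $D$ if $A_D$ does not force $\varphi$. Otherwise let $W_D$ be the set of critical elements of $A_D$, and let $K_D(X)$ consist of the reasons for $X$ contained in $A_D$. Then $K_D$ is a menu on $A_D$.

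For each $G\in\mathrm{Gen}(W_D,K_D)$, construct $G^*$ as follows. Add all remaining vertices of $A_D$, each with the incoming edges from one set in its menu. Then delete noncritical sinks one at a time until none remains. By Lemma 7, $G^*$ is a slice.

Every subset of $A_D$ that forces $\varphi$ contains $W_D$. So no vertex of $W_D$ is deleted, and neither is any vertex with a path to $W_D$. These vertices and their incoming edges form exactly $G$. Hence $G\subseteq G^*$, and the map $G\mapsto G^*$ is injective for each $D$.

Every slice $G$ is produced. Take the set $D$ that the guide provides for $G$. Induction in topological order gives $V(G)\subseteq A_D$, so $D$ is not discarded and $W_D\subseteq V(G)$. Each sink of $G$ is critical in $\mathcal V\setminus D$, hence in its forcing subset $A_D$. Thus $G\in\mathrm{Gen}(W_D,K_D)$, and minimality of $G^*$ gives $G^*=G$.

Running through all $D$ therefore produces every slice, at most $|\mathcal D|$ times each, with polynomial delay. Store the distinct slices in a trie and a queue. After $t|\mathcal D|$ productions, at least $t$ distinct slices have appeared. We can thus output one new slice after every $|\mathcal D|$ productions and empty the queue at the end. To decide HISTORY, stop after at most $|H|+1$ outputs and compare with $H$. □

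By Lemma 7, the following families are guides.

- If $\varphi$ has one reason, take $\{\emptyset\}$.
- If its reasons are $\{Y_1\},\dots,\{Y_k\}$, take the $k$ sets $\{Y_j:j\ne i\}$. Indeed, a critical sink is some $Y_i$, and no other $Y_j$ then lies in the slice.
- If $\varphi$ mentions only variables of $O$, take all subsets of $O$. The set $O\setminus V(G)$ serves for the slice $G$.

The last upper bound allows arbitrary equations. Its single-evaluation test, statement $(*)$ below, is the binary case of Lemma 25 of Amadori *et al.* [2016]. We include the short argument.

**Lemma 11 (Binary models, one reason).** For binary models and outcomes with exactly one reason, HISTORY is in coNP. The history can be listed in incremental polynomial time with an NP oracle.

*Proof.* The reason $W$ consists of the variables whose individual flip falsifies $\varphi$, so it is computable in polynomial time. Given $H$, put
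$$A=\bigcup_{G\in H}V(G),\qquad K(X)=\{\mathrm{In}_G(X):G\in H,\ X\in V(G)\}.$$
Then $K$ is a menu on $A$. Let $X\in A$ have actual value $x$. Call $S\subseteq\mathrm{Pa}(X)$ *uncovered* if it contains no member of $K(X)$. Let $z_S$ be the assignment that is actual on $S$ and flipped on the other parents. We claim that $H$ is the history if and only if

1. $W\subseteq A$ and $H=\mathrm{Gen}(W,K)$;
2. for each $X\in A$, the family $K(X)$ is an antichain of sets that force $X$;
3. for each $X\in A$ and each maximal uncovered $S$, we have $F_X(z_S)\ne x$.

Assume (2), and let $S$ be maximal uncovered. Any assignment other than $z_S$ that is actual on $S$ is actual on a proper superset of $S$. That superset contains a member of $K(X)$, so the assignment gives $F_X=x$. Therefore
$$S\text{ forces }X\iff F_X(z_S)=x.\tag{$*$}$$
Given (2), condition (3) thus says that no uncovered set forces $X$. So (2) and (3) together are equivalent to $K(X)=\mathrm{Rs}(X)$ for all $X\in A$.

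If this equality holds and $W\subseteq A$, the procedure generating $\mathrm{Gen}(W,\mathrm{Rs})$ never leaves $A$. Then $\mathrm{Gen}(W,K)$ is the history, by Lemma 8(3). This shows that (1)–(3) are sufficient. Conversely, if $H$ is the history, then Lemma 8 gives $W\subseteq A$ and $K=\mathrm{Rs}$ on $A$. Conditions (1)–(3) follow, and the claim is proved.

Condition (1) is decidable in polynomial time by generating at most $|H|+1$ graphs. A failure of (2) or (3) has a certificate checkable in polynomial time. Hence HISTORY is in coNP.

For listing, use the oracle to find one reason for each variable by greedy deletion. Lemma 8 then gives a first slice. Now let $H$ be a nonempty list of slices. Then (2) holds, $H\subseteq\mathrm{Gen}(W,K)$, and every member of $\mathrm{Gen}(W,K)$ is a slice.

If (1) fails, the generator finds a new slice within $|H|+1$ outputs. If (3) fails, find a witness $(X,S)$ with the oracle. By $(*)$, we can shrink $S$ to a reason $T\notin K(X)$. Add $T$ to the menu, give each variable outside $A$ one reason, and apply Lemma 8(2) to obtain a new slice. If neither condition fails, $H$ is complete. □

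### 3.4 Lower bounds

Deciding $\exists x\,\forall y\,\theta(x,y)$ is $\Sigma_2^{\mathrm P}$-complete for $\theta$ in DNF [Wrathall, 1976]. It is NP-complete for $\theta$ in CNF with no $y$-variables. Write $x=(x_1,\dots,x_n)$ and $y=(y_1,\dots,y_m)$, and assume $n\ge2$.

Let $L=\{P_1,N_1,\dots,P_n,N_n\}$ be binary variables with the constant equation 1. Obtain $\theta^+$ from $\theta$ by replacing the literal $x_i$ by $P_i$, the literal $\neg x_i$ by $N_i$, and the variable $y_j$ by $[Y_j\ge1]$. Define
$$\Gamma=\bigvee_{i=1}^n(P_i\wedge N_i)\ \vee\ \Big(\theta^+\wedge\bigwedge_{i=1}^n(P_i\vee N_i)\Big).$$
Call the sets $\{P_i,N_i\}$ *pairs*, and put $S_x=\{P_i:x_i=1\}\cup\{N_i:x_i=0\}$.

**Lemma 12 (Reasons for $\Gamma$).** The reasons for $\Gamma$ contained in $L$ are the pairs and the sets $S_x$ for which $\forall y\,\theta(x,y)$ holds.

*Proof.* The formula $\Gamma$ is monotone in $L$. So $S\subseteq L$ forces it exactly when it holds for all values of the $Y_j$ after $L\setminus S$ is set to 0. This is the case if $S$ contains a pair. It is not the case if $S$ contains no pair and is disjoint from some pair. The remaining sets are the $S_x$, for which the condition is $\forall y\,\theta(x,y)$. Since $n\ge2$, the pairs and the sets $S_x$ form an antichain. □

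The formulas used in this subsection have constant depth with unbounded fan-in, and hence logarithmic depth with fan-in two. Replacing their connectives by fixed formulas over another basis keeps their size polynomial. The lower bounds therefore hold for formulas as well as circuits.

**Lemma 13 (Hard equations).** Let $(\varphi,a)$ be any fixed outcome. With $\mathcal B$-equations, HISTORY is

1. coNP-hard if $\mathcal B$ is monotone or complete;
2. $\Pi_2^{\mathrm P}$-hard if $\mathcal B$ is complete and three-valued variables are allowed;
3. $\Pi_2^{\mathrm P}$-hard if $\mathcal B$ is complete and $\varphi$ has at least two reasons.

In (1) and (3), all variables outside $O$ are binary. In every case, all graphs in the constructed list are slices.

*Proof.* Since $\varphi$ is not a tautology, its reasons are nonempty. Choose $X$ in a reason. In case (3), choose it together with another reason $R'$ such that $X\notin R'$. Give each other variable $Z\in O$ the constant equation $a_Z$. Add the variables $L$, and define a condition $\gamma$ as follows.

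*Case (1).* Take $\theta$ in CNF with $m=0$, and let $\gamma=\Gamma$.

*Case (2).* Take $\theta$ in DNF. Give each $Y_j$ the range $\{0,1,2\}$ and the constant equation 2, and let
$$\gamma=\Gamma\vee\bigvee_j[Y_j\ge2].$$
A subset of $L$ forces $\gamma$ exactly when it forces $\Gamma$. In particular, $\emptyset$ does not. So the reasons for $\gamma$ are the singletons $\{Y_j\}$ and the sets in Lemma 12.

*Case (3).* Take $\theta$ in DNF and let $\gamma=\Gamma$. Make each $Y_j$ binary, with equation
$$Y_j\leftarrow\bigwedge_{Z\in R'}[Z=a_Z].$$
Its only reason is $R'$.

Give $X$ the parents $L\cup\{Y_1,\dots,Y_m\}$ and an equation that returns $a_X$ exactly when $\gamma$ holds. If $a_X\ge1$, take $f_{a_X}=\gamma$. If $a_X=0$ and $\mathcal B$ is complete, take $f_1=\neg\gamma$. All other $f_k$ are 0. If $a_X=0$ and $\mathcal B$ is monotone, we use the dual construction: set the variables of $L$ to 0, and let $f_1$ be $\Gamma$ with $\wedge$ and $\vee$ exchanged. By De Morgan's laws, this leaves the reasons for $X$ unchanged.

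By Lemma 7, every sink of a slice lies in $O$. In case (3), no slice contains any $Y_j$. Such a slice would contain $R'$, and also $X$, the only child of $Y_j$. Then $X$ would be a sink that is not critical.

In all cases, therefore, every edge of a slice enters $X$, and all its vertices in $O$ are sinks. Lemma 7 now identifies the slices. Each consists of a reason $R$ for $\varphi$ and, if $X\in R$, a reason $T$ for $X$ with its edges into $X$. In case (3), $T$ must lie in $L$.

Let $H$ consist of the slices with $X\notin R$, those for which $T$ is a pair, and, in case (2), those with $T=\{Y_j\}$. Since $\varphi$ is fixed, $H$ is computable in polynomial time. By Lemma 12, it omits a slice exactly when $\exists x\,\forall y\,\theta$ holds. □

Hardness can also come from the outcome.

**Lemma 14 (Hard outcomes).** Consider binary models in which every equation is a constant or a copy of one parent. HISTORY is coNP-hard for outcomes over a monotone basis, and $\Pi_2^{\mathrm P}$-hard for outcomes over a complete basis. All graphs in the constructed lists are slices.

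*Proof.* For the first claim, take $\theta$ in CNF with $m=0$, the edgeless model on $L$, and the outcome $\Gamma$. The slices are the reasons for $\Gamma$. List the pairs and apply Lemma 12.

For the second, take $\theta$ in DNF. Add variables $Z\leftarrow1$ and $Y_j\leftarrow Z$, and use the outcome $Z\vee\Gamma$. The vertex $Z$ alone is a slice. Every other slice omits $Z$, and hence every $Y_j$. The other slices are thus the edgeless graphs on the reasons for $\Gamma$ contained in $L$. The list consisting of $\{Z\}$ and the pairs is complete exactly when $\exists x\,\forall y\,\theta$ is false. □

### 3.5 Computational complexity

We first show that the upper bound of Datta *et al.* is tight.

**Theorem 15.** HISTORY is $\Pi_2^{\mathrm P}$-complete. Hardness holds, even when every listed graph is a slice, under each of the following restrictions:

1. variables have at most three values, only one equation is nonconstant, and the outcome is primitive;
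2. variables are binary and the outcome is $X\vee Z$;
3. variables are binary and every equation is a constant or a copy.

*Proof.* Forcing is in coNP. Lemma 7 expresses being a slice as a conjunction of polynomially many forcing and non-forcing statements, so SLICE is in $\mathrm D_1^{\mathrm P}$. To refute $H$, guess a subgraph and check with an NP oracle that it is a missing slice or a listed non-slice. This gives membership in $\Pi_2^{\mathrm P}$. The lower bounds follow from Lemma 13(2), Lemma 13(3) with $X=Z=1$, and Lemma 14. □

**Theorem 16 (Trichotomy for bases).** For every $r\ge2$ and all finite bases $\mathcal B$ and $\mathcal C$, the complexity of HISTORY$(r,\mathcal B,\mathcal C)$ is as given in Table 1. The problem SLICE$(r,\mathcal B,\mathcal C)$ is $\mathrm D_1^{\mathrm P}$-complete if $\mathcal B$ or $\mathcal C$ is complete, and is in P otherwise.

*Proof.* The P entries follow from Lemmas 9 and 10 and the first two guides. If neither basis is complete, Lemmas 7 and 9 put SLICE in P. A missing slice or a listed non-slice is then a polynomial-time certificate, so HISTORY is in coNP. The remaining coNP entry follows from Lemmas 9(2) and 11. Theorem 15 supplies the other upper bounds.

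Lemma 14 gives coNP-hardness in the third column and $\Pi_2^{\mathrm P}$-hardness in the fourth. The outcome $X$ is available over every basis $\mathcal C$. So Lemma 13(1) gives coNP-hardness in the last three rows, and Lemma 13(2) gives $\Pi_2^{\mathrm P}$-hardness in the last row. If $\mathcal C$ is not joint, it expresses $X\vee Z$, and Lemma 13(3) completes the third row.

It remains to prove hardness of SLICE. Deciding whether a CNF $\alpha$ is satisfiable and a CNF $\beta$ is unsatisfiable is $\mathrm D_1^{\mathrm P}$-complete [Papadimitriou and Yannakakis, 1984]. By conjoining a fresh negative literal, assume that $\beta$ is false at the all-ones assignment. Give all their variables, and a new variable $Q$, the constant equation 1. Put
$$\gamma=(Q\wedge\neg\beta)\vee(\neg Q\wedge\neg\alpha).$$
The set $\{Q\}$ forces $\gamma$ exactly when $\beta$ is unsatisfiable. In that case it is minimal exactly when $\alpha$ is satisfiable. If $\mathcal C$ is complete, use the outcome $\gamma$ and ask about the vertex $Q$. If $\mathcal B$ is complete, use $X\leftarrow\gamma$ and the outcome $X$, and ask about the edge $Q\rightsquigarrow X$. □

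Often the model is large while the event to be explained is a small formula. The next theorem treats each such formula separately.

**Theorem 17 (Trichotomy for fixed outcomes).** Fix $r\ge2$, a finite basis $\mathcal B$, and a fixed outcome $(\varphi,a)$ whose variables have at most $r$ values. For models with $\mathcal B$-equations and ranges of size at most $r$, HISTORY is

1. in P if $\mathcal B$ is simple;
2. coNP-complete if $\mathcal B$ is monotone, or if $\mathcal B$ is complete, $r=2$ and $\varphi$ has exactly one reason at $a$;
3. $\Pi_2^{\mathrm P}$-complete otherwise.

*Proof.* Forcing a fixed outcome is decided by table lookup. Part (1) follows from Lemmas 9 and 10, with all subsets of $O$ as the guide. For monotone $\mathcal B$, SLICE is in P and so HISTORY is in coNP. The other upper bounds are Lemma 11 and Theorem 15. Lemma 13 gives all the lower bounds. □

The same boundaries govern the cost of producing a history.

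**Theorem 18 (Computing histories).** Consider any case of Theorem 16 or Theorem 17.

1. In the P cases, the history can be listed with polynomial delay.
2. In the coNP-complete cases, it can be listed in incremental polynomial time with an NP oracle. There is no output-polynomial algorithm without an oracle unless $\mathrm P=\mathrm{NP}$.
3. In the $\Pi_2^{\mathrm P}$-complete cases, there is no output-polynomial algorithm even with an NP oracle, unless $\Pi_2^{\mathrm P}=\mathrm P^{\mathrm{NP}}$.

*Proof.* Part (1) is Lemma 10. In (2), either Lemma 11 applies or SLICE is in P. In the latter case, finding a slice outside a given list is an NP search problem.

For the negative statements, suppose an algorithm lists the history within $p(s+t)$ steps. Here $p$ is an increasing polynomial, $s$ is the input size and $t$ is the number of slices. Given $H$, run the algorithm for $p(s+|H|)$ steps, and accept if it halts having listed exactly $H$. This decides HISTORY in polynomial time with the same oracle, if any. □

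### 3.6 Handling classes of outcomes

When each variable has boundedly many parents, its reasons can be found by exhaustive search, whatever its equation. The difficulty then depends on the outcome. For monotone outcomes with short terms, we can identify the obstruction exactly. Let
$$\mu_k=\bigvee_{i=1}^k(P_i\wedge N_i).$$

**Theorem 19 (Dichotomy for classes of outcomes).** Fix $d,\rho\ge2$. Let $\Phi$ be a class of monotone Boolean functions whose prime implicants have at most $\rho$ variables. Suppose that $\Phi$ is closed under renaming variables and substituting constants. Consider binary models with at most $d$ parents per variable, and outcomes given as monotone DNFs that are promised to lie in $\Phi$.

If $\Phi$ contains every $\mu_k$ (ignoring inessential variables), then HISTORY is coNP-complete. Otherwise it is in P, and the history can be listed with polynomial delay.

*Proof.* Forcing is decidable in polynomial time, so HISTORY is in coNP.

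Suppose $\mu_{k+1}\notin\Phi$. The reasons for $\varphi$ are its prime implicants whose variables all have actual value 1. Let $\mathcal E$ be this family. A *transversal* of $\mathcal E$ is a set meeting all its members. We use two known results about antichains $\mathcal E$ of sets of size at most $\rho$.

- If no substitution of constants turns the monotone DNF with terms $\mathcal E$ into a copy of $\mu_{k+1}$, then the number of minimal transversals is at most
$$\sum_{j=0}^{k(2\rho-3)2^{\rho-2}}\binom{|\mathcal E|}{j}\binom{\rho}{2}^{j}.$$
This is Theorem 1.5 of Yolov [2016], whose deletions and contractions are substitutions of 0 and 1.
- For fixed $\rho$, the minimal transversals can be listed in output-polynomial time [Eiter *et al.*, 2003].

Both results apply, so we can compute all minimal transversals in polynomial time. Let $\mathcal D$ consist of all unions of at most $\rho$ sets $T\setminus\{X\}$, where $T$ is a minimal transversal and $X\in T$. We claim that $\mathcal D$ is a guide.

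Let $G$ be a slice. Its sinks lie in every reason contained in $V(G)$, so there are at most $\rho$ of them. For each sink $X$, the complement of $V(G)\setminus\{X\}$ meets every reason, and so contains a minimal transversal $T_X$. Since $V(G)$ contains a reason, $T_X\cap V(G)=\{X\}$.

The set $D=\bigcup_X(T_X\setminus\{X\})$ therefore belongs to $\mathcal D$ and is disjoint from $V(G)$. In particular, $\mathcal V\setminus D$ forces $\varphi$. Removing a sink $X$ from $\mathcal V\setminus D$ leaves a set disjoint from $T_X$, which contains no reason. This proves the claim, and Lemma 10 applies.

Now suppose $\Phi$ contains every $\mu_k$. Given a CNF $\theta$, compute $\theta^+$ from $L$ by two-input $\wedge$ and $\vee$ gates, with one variable per gate. Let $P_0$ copy the output, and let $N_0\leftarrow1$. Use the outcome $\bigvee_{i=0}^n(P_i\wedge N_i)$, and let $H$ list the edgeless slices $\{P_i,N_i\}$ for $i\ge1$.

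Any further slice contains none of these pairs, and so contains $P_0$. It contains both inputs of each of its $\wedge$ gates and one input of each of its $\vee$ gates. Its vertices in $L$ therefore represent consistent literals that satisfy $\theta$.

Conversely, take a satisfying assignment. The literals and gates that it makes true, together with $P_0$ and $N_0$, induce a supporting subgraph. This subgraph contains no member of $H$, so it contains a further slice. Thus $H$ is the history exactly when $\theta$ is unsatisfiable. □

## 4 Relationship with other approaches

**Causal histories.** The definitions, the $\mathrm D_1^{\mathrm P}$-completeness of the unrestricted slice problem and the $\Pi_2^{\mathrm P}$ upper bound are due to Datta *et al.* [2016]. Theorem 15 supplies the matching lower bound for histories. Theorem 16 refines both of their complexity theorems to all finite bases and all fixed range bounds.

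**Reasons for a single function.** What we call reasons are known as abductive explanations in work on classifiers [Ignatiev *et al.*, 2019]. For one monotone formula, the hardness of listing all prime implicants is known, as is the $\mathrm D_1^{\mathrm P}$-completeness of recognizing a prime implicant of an arbitrary formula [Gurvich and Khachiyan, 1999; Goldsmith *et al.*, 2008].

Amadori *et al.* [2026] prove a coNP bound, and incremental polynomial listing with an NP oracle, for maximal sufficient boxes. With binary features, these boxes correspond to reasons. Lemma 11 adds the passage from one function to a network. Their boxes may restrict a many-valued feature to an interval, whereas a slice either fixes a parent or leaves it entirely free. Lemma 13(2) shows that under the latter convention three values already give $\Pi_2^{\mathrm P}$-hardness.

**Borrowed techniques.** The pair encoding in $\Gamma$ goes back to Lawler *et al.* [1980], and encodings with additional universal variables appear in work on abduction [Eiter and Gottlob, 1995]. There, the problem statement excludes the universal variables from explanations. A slice may use any endogenous variable, so Lemmas 13 and 14 must control those variables through the model itself.

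Post's classification was applied to abduction by Creignou *et al.* [2010]. Enumeration with oracles is studied by Creignou *et al.* [2016]. The buffering step at the end of Lemma 10 is standard [Carmeli and Kröll, 2019].

**Actual cause definitions.** Forcing a variable corresponds to direct sufficiency in the given context, as studied by Beckers [2021]. For the original Halpern–Pearl definition, recognizing a cause is NP-complete in binary models and $\Sigma_2^{\mathrm P}$-complete in general [Eiter and Lukasiewicz, 2002]. Aleksandrowicz *et al.* [2017] treat the updated definition, and Woydt *et al.* [2026] enumerate causes under the modified one. Those results concern sets of events. For histories with arbitrary equations, Theorem 17 shows that binary ranges give a drop to coNP exactly when the fixed outcome has one reason, unless the polynomial hierarchy collapses.

## 5 Conclusion and future work

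Verifying an explicitly listed causal history is $\Pi_2^{\mathrm P}$-complete. For bounded ranges and finite bases over threshold tests and constants, every case is in P, coNP-complete or $\Pi_2^{\mathrm P}$-complete. Unless the polynomial hierarchy collapses, these cases correspond to output-polynomial computation being possible directly, possible only with an NP oracle, or impossible even with one.

We leave open whether the bound on term size can be removed from Theorem 19. It would also be useful to classify equations built from arbitrary operations on a many-valued domain.

## References

[Aleksandrowicz *et al.*, 2017] G. Aleksandrowicz, H. Chockler, J. Y. Halpern, and A. Ivrii. The computational complexity of structure-based causality. *Journal of Artificial Intelligence Research*, 58:431–451, 2017.

[Amadori *et al.*, 2026] D. Amadori, M. Baldi, P. Sala, E. M. S. Tosato, and N. Zerman. Enumerating the maximal reasons of tree ensembles: Complexity and an anytime tableau. arXiv:2612.50564, 2026.

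[Beckers, 2021] S. Beckers. Causal sufficiency and actual causation. arXiv:2102.02311, 2021.

[Carmeli and Kröll, 2019] N. Carmeli and M. Kröll. On the enumeration complexity of unions of conjunctive queries. In *Proceedings of PODS*, 2019.

[Creignou *et al.*, 2010] N. Creignou, J. Schmidt, and M. Thomas. Complexity classifications for propositional abduction in Post's framework. arXiv:1006.4923, 2010.

[Creignou *et al.*, 2016] N. Creignou, M. Kröll, R. Pichler, S. Skritek, and H. Vollmer. A complexity theory for hard enumeration problems. arXiv:1610.05493, 2016.

[Datta *et al.*, 2016] A. Datta, D. Garg, D. Kaynar, and D. Sharma. Tracing actual causes. Technical Report CMU-CyLab-16-004, Carnegie Mellon University, 2016.

[Eiter and Gottlob, 1995] T. Eiter and G. Gottlob. The complexity of logic-based abduction. *Journal of the ACM*, 42(1):3–42, 1995.

[Eiter and Lukasiewicz, 2002] T. Eiter and T. Lukasiewicz. Complexity results for structure-based causality. *Artificial Intelligence*, 142(1):53–89, 2002.

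[Eiter *et al.*, 2003] T. Eiter, G. Gottlob, and K. Makino. New results on monotone dualization and generating hypergraph transversals. *SIAM Journal on Computing*, 32(2):514–537, 2003.

[Goldsmith *et al.*, 2008] J. Goldsmith, M. Hagen, and M. Mundhenk. Complexity of DNF minimization and isomorphism testing for monotone formulas. *Information and Computation*, 206(6):760–775, 2008.

[Gurvich and Khachiyan, 1999] V. Gurvich and L. Khachiyan. On generating the irredundant conjunctive and disjunctive normal forms of monotone Boolean functions. *Discrete Applied Mathematics*, 96–97:363–373, 1999.

[Ignatiev *et al.*, 2019] A. Ignatiev, N. Narodytska, and J. Marques-Silva. Abduction-based explanations for machine learning models. In *Proceedings of AAAI*, 2019.

[Lawler *et al.*, 1980] E. L. Lawler, J. K. Lenstra, and A. H. G. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM Journal on Computing*, 9(3):558–565, 1980.

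[Lewis, 1986] D. Lewis. Causal explanation. In *Philosophical Papers*, volume II, pages 214–240. Oxford University Press, 1986.

[Papadimitriou and Yannakakis, 1984] C. H. Papadimitriou and M. Yannakakis. The complexity of facets (and some facets of complexity). *Journal of Computer and System Sciences*, 28(2):244–259, 1984.

[Post, 1941] E. L. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.

[Woydt *et al.*, 2026] T. Woydt, M. Zečević, K. Kersting, and M. Willig. Tracing actual causes with counterfactual witness maps. arXiv:2611.17937, 2026.

[Wrathall, 1976] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.

[Yolov, 2016] N. Yolov. Blocker size via matching minors. arXiv:1606.06263, 2016.
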